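# Kinks and an Order Barrier in a Recursive Economy with a Borrowing Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time iteration copes well with the kink at which a borrowing constraint starts to bind. This paper shows that kinks inherited from future periods limit its accuracy. The setting is the saving problem with power utility, a fixed gross return $R\ge1$, $\beta R<1$, and $S$ positive income levels with positive transition probabilities. For almost every discount factor, the policy has either finitely many kinks on bounded sets, or a kink in every interval on which the constraint is slack. The second case applies when income is risky and $\beta R$ is close to one. If $S$ is large, the chain is a regular fine discretization, and a household without assets saves in some state, then for almost every vector of income levels the best order of approximation is $2+\Theta(1/\log S)$. This barrier applies to piecewise polynomial and piecewise rational functions of any degrees and with any knots, even in mean absolute error. Linear interpolation at well chosen nodes already has order two.

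JEL-classification: C61, C63 and E21.

Keywords: Borrowing constraints; Time iteration; Kinks; Free-knot splines; Lower bounds.

## 1. Introduction

Euler equation methods for models with occasionally binding constraints are by now well founded. Rendahl (2006, 2015) shows, for a class of concave problems, that the $n$-step value functions are continuously differentiable and that time iteration therefore converges. The first derivative of the limiting value function is studied by Rincón-Zapatero and Santos (2009) and Marimon and Werner (2021). For the saving problem of Deaton (1991) and Aiyagari (1994), convergence with unbounded utility is established by Li and Stachurski (2014) and Ma, Stachurski and Toda (2020).

In practice the policy must be stored with finitely many coefficients, and accuracy then depends on higher derivatives. Here the evidence looks favorable. In the deterministic test problem of Rendahl (2006), whose policy has one kink, replacing linear interpolation by a spline on twenty nodes divides the error by two hundred. The same procedure is then applied to an economy with incomplete markets. Nodes can also be placed at the kinks, as in Brumm and Grill (2014). Finitely many kinks do not lower the order of a spline with free knots, and rational functions approximate a single kink faster than any power of their degree (DeVore 1998; Newman 1964). One might thus expect a careful implementation to reach any desired order.

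However, a constraint that may bind tomorrow creates a kink today. This mechanism is known from Carroll and Kimball (2001) and Carroll, Holm and Kimball (2021). I know of no result that determines how the kinks are spread out in the infinite horizon problem, or what they cost in accuracy.

This paper gives two answers for the saving problem with power utility, fixed prices and finitely many income states, all transitions having positive probability. First, for almost every discount factor the kinks are either locally finite or dense in the whole region where the constraint is slack. In the second case the value function is continuously differentiable, but is not twice differentiable throughout any interval of that region. With the logarithmic utility and two-state income process of Rendahl (2006), and $1\le R\le1.5$, this happens for almost every $\beta$ with $0.95\le\beta R<1$.

Second, let the chain have a large number $S$ of states and satisfy Assumptions 1–3 below. These describe a fine discretization of a continuous process under which some household without assets saves. For almost every such vector of incomes and all large $N$, the smallest error attainable with $N$ coefficients per state lies between
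$$N^{-2-A/\log S}\qquad\text{and}\qquad N^{-2-A'/\log S},$$
where $A,A'>0$ do not depend on $S$. The approximations may be piecewise polynomial or piecewise rational, with degrees and knots chosen in full knowledge of the solution. Their advantage in order over linear interpolation therefore vanishes as the income process is refined.

Two ideas are borrowed from fractal geometry. Separating points by varying translation parameters is the transversality method of Falconer (1988); see also Pollicott and Simon (1995). Density of typical backward orbits has a linear precedent in Sidorov (2003). In the present problem the maps are themselves unknown, have kinks, and change with the parameters.

Section 2 contains the results and their proofs, Section 3 checks the hypotheses in three examples, and Section 4 lists what remains open.

## 2. Theory

Proposition 1 below describes the set of kinks. Proposition 2 is the lower bound on accuracy, and Proposition 3 shows that its dependence on $S$ is of the right order.

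The household solves
$$v(k,z)=\max_{0\le k'<Rk+y_z}\Big\{u(Rk+y_z-k')+\beta\sum_{z'}Q(z,z')v(k',z')\Big\},\qquad k\ge0 .$$
The following conditions are maintained throughout.

i. $u'(c)=c^{-\sigma}$ with $\sigma>0$.

ii. $R\ge1$ and $0<\beta<1/R$.

iii. $z\in Z=\{1,\dots,S\}$, and the transition matrix $Q$ has positive entries.

iv. $y\in[\underline y,\bar y]^S$ with $\underline y>0$.

An ad hoc limit $k'\ge-\phi$ is reduced to this form by measuring assets from $-\phi$ and subtracting $(R-1)\phi$ from income, provided that income stays positive.

Write $g_z(k)$ for optimal saving and $c_z(k)=Rk+y_z-g_z(k)$ for consumption. By Theorem 2.2 of Ma, Stachurski and Toda (2020), time iteration started from zero saving converges pointwise to this policy, and
$$u'(c_z(k))\ge\beta R\sum_{z'}Q(z,z')\,u'\big(c_{z'}(g_z(k))\big),\quad\text{with equality if }g_z(k)>0.\tag{1}$$
Put
$$\lambda=(\beta R)^{1/\sigma}<1,\qquad \rho=\beta\lambda^2<1,\qquad M_z(x)=\Big(\sum_{z'}Q(z,z')x_{z'}^{-\sigma}\Big)^{-1/\sigma},$$
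and, for $a\ge0$,
$$C_z(a)=\lambda^{-1}M_z\big(c_1(a),\dots,c_S(a)\big),\qquad \tau_z(a)=\frac{a+C_z(a)-y_z}{R}.\tag{2}$$
Thus $\tau_z(a)$ is the endogenous gridpoint of Carroll (2006) associated with saving $a$. Condition (1) says that $k\le\tau_z(g_z(k))$, with equality if $g_z(k)>0$.

The first two lemmas collect standard facts in the form needed later. Concavity of consumption goes back to Carroll and Kimball (1996), and Lemma 2 uses the marginal utility distance of Li and Stachurski (2014). Let $y_{\min}$ and $y_{\max}$ denote the extreme coordinates of $y$.

**Lemma 1.** *(i) Each $g_z$ is convex with slopes in $[0,\lambda]$, and $c_z\ge y_{\min}$.*

*(ii) Each $\tau_z$ is concave with slopes at least $1/\lambda$. Moreover, $g_z(k)=0$ for $k\le\tau_z(0)$, and $g_z(k)=\tau_z^{-1}(k)$ otherwise.*

*(iii) If only the discount factor is raised, to $\tilde\beta>\beta$, then $\tilde g_z\ge g_z$ and $\tau_z-\tilde\tau_z\ge(1/\lambda-1/\tilde\lambda)\underline y/R$.*

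*Proof.* The power mean $M_z$ is increasing, concave and homogeneous of degree one, with $M_z(\mathbf 1)=1$. Hence $M_z(x+t\mathbf 1)\ge M_z(x)+t$ for $t\ge0$.

Suppose that a policy satisfies (i). Its consumption functions are concave with slopes at least $R-\lambda$. The functions $C_z$ formed from it are then concave, are at least $y_{\min}/\lambda$, and have slopes at least $R/\lambda-1$. So $\tau_z$ is concave with slopes at least $1/\lambda$. The next time iterate is $\tau_z^{-1}$ extended by zero, and again satisfies (i). Zero saving satisfies (i), and (i) survives pointwise limits. This proves (i), and (ii) follows from (1).

If $\tilde g\ge g$ at one iteration, then $\tilde\tau\le\tau$, so $\tilde g\ge g$ at the next. Passing to the limit and using (2) gives (iii). □

Since $g_z(k)\le\bar y+\lambda k$, every interval $[0,B]$ with $B\ge\bar y/(1-\lambda)$ is mapped into itself by all $g_z$.

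**Lemma 2.** *Consider two economies that differ only in $(\beta,y)$ and $(\tilde\beta,\tilde y)$, with discount factors in a compact set $\mathcal B\subset(0,1/R)$. For $0\le a\le B$,*
$$|C_z(a)-\tilde C_z(a)|\le L\Big(|\beta-\tilde\beta|+\max_s\sum_{z'}Q(s,z')|y_{z'}-\tilde y_{z'}|\Big),$$
*where $L$ depends only on $\sigma,R,\underline y,\bar y,\mathcal B$ and $B$.*

*Proof.* The functions $W_z=u'\circ C_z$ are decreasing and bounded by $u'(\underline y)$. Let $d=\sup_{a,z}|W_z(a)-\tilde W_z(a)|$.

For cash on hand $x\ge\underline y$, put $a=0$ if $x\le C_z(0)$, and otherwise let $a$ solve $a+C_z(a)=x$. Define $p_z(x)=u'(x-a)$. Then $p_z(x)\ge W_z(a)$, with equality if $a>0$. Also $p_z\le u'(\underline y)$, and $p_z$ is Lipschitz with constant $|u''(\underline y)|$. If $p_z(x)>\tilde p_z(x)$, then $a>\tilde a\ge0$, and so
$$p_z(x)=W_z(a)\le W_z(\tilde a)\le\tilde p_z(x)+d .$$
By symmetry $|p_z-\tilde p_z|\le d$. As $W_z(a)=\beta R\sum_{z'}Q(z,z')p_{z'}(Ra+y_{z'})$, it follows that
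$$d\le\beta R\,d+Ru'(\underline y)|\beta-\tilde\beta|+|u''(\underline y)|\max_s\sum_{z'}Q(s,z')|y_{z'}-\tilde y_{z'}| .$$
Finally, $\underline y\le C_z\le(RB+\bar y)/\lambda$ on $[0,B]$, and $u'$ has a Lipschitz inverse on this range. □

A *kink* of $g_z$ is a point $k>0$ at which the *size* $g_z'(k+)-g_z'(k-)$ is positive.

**Definition 1.** *For a word $w=(w_1,\dots,w_n)\in Z^n$, put $a_0=0$ and $a_i=\tau_{w_i}(a_{i-1})$. The word is **admissible** if $a_1,\dots,a_n>0$. Its **endpoint** is $a_w=a_n$.*

A household that holds $a_w$ and draws $w_n,\dots,w_1$, in that order, arrives exactly at the point where the constraint starts to bind.

**Lemma 3.** *The kinks of $g_z$ are the endpoints of the admissible words with last letter $z$. If $D_z(k)=c_z(k)^{-\sigma-1}\big(g_z'(k+)-g_z'(k-)\big)$, then for $k>\max\{0,\tau_z(0)\}$,*
$$D_z(k)=\beta\,g_z'(k-)\,g_z'(k+)\sum_{z'}Q(z,z')D_{z'}(g_z(k)).\tag{3}$$

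*Proof.* One-sided differentiation of $C_z^{-\sigma}=\beta R\sum_{z'}Q(z,z')c_{z'}^{-\sigma}$ gives
$$C_z(a)^{-\sigma-1}C_z'(a\pm)=\beta R\sum_{z'}Q(z,z')c_{z'}(a)^{-\sigma-1}\big(R-g_{z'}'(a\pm)\big).\tag{4}$$
Hence $\tau_z'(a-)-\tau_z'(a+)=\beta C_z(a)^{\sigma+1}\sum_{z'}Q(z,z')D_{z'}(a)$. At $a=g_z(k)>0$ one has $C_z(a)=c_z(k)$ and $g_z'(k\pm)=1/\tau_z'(a\pm)$, which yields (3).

If $\tau_z(0)>0$, this point is a kink of size $1/\tau_z'(0+)>0$. All terms in (3) are nonnegative, so by induction the endpoint of every admissible word is a kink for its last letter.

Conversely, consider the pairs $(k,z)$, $k>0$, that do not arise in this way. For such a pair, either $k<\tau_z(0)$ and $D_z(k)=0$, or $g_z(k)$ is positive and is not the endpoint of any admissible word. By (3), the supremum of $D$ over these pairs is at most $\rho$ times itself. It is finite, hence zero. □

**Proposition 1.** *Fix $\sigma,R,Q$ and $y$. For almost every $\beta\in(0,1/R)$, one of the following holds:*

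*(a) every $g_z$ has finitely many kinks in each bounded interval;*

*(b) for every $z$, the kinks of $g_z$ are dense in $\{k>0:g_z(k)>0\}$.*

*Outside the same null set, (b) holds whenever some infinite word has positive and bounded $a_1,a_2,\dots$. If the incomes are not all equal, such a word exists for all $\beta$ sufficiently close to $1/R$.*

*Proof. Step 1: a null set.* Fix rationals $0<p<p'$. Let $\mathcal N$ be the set of $\beta$ at which arbitrarily long admissible words have endpoints below $p$, but no admissible word has its endpoint in $[p,p']$. By Lemma 2 it is a Borel set. It will be shown to have no point of density, so that it is null by Lebesgue's density theorem.

Take $\beta^*\in\mathcal N$ and a compact neighborhood $\mathcal B\subset(0,1/R)$ of $\beta^*$. For a word of length $n\ge2$, put
$$h(k,\beta)=g_{w_2}\circ\cdots\circ g_{w_n}(k)-\tau_{w_1}(0).$$
This is convex and nondecreasing in $k$. There are constants $0<l\le l'$, independent of the word, such that
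$$l(\tilde\beta-\beta)\le h(k,\tilde\beta)-h(k,\beta)\le l'(\tilde\beta-\beta)\tag{5}$$
for $k\le p'$ and $\beta\le\tilde\beta$ in $\mathcal B$. The lower bound is Lemma 1(iii). For the upper bound, take an interval $[0,B]\supset[0,p']$ that is invariant for all $\beta\in\mathcal B$. If $\tilde a=\tilde g_z(k)>a=g_z(k)$ there, then $\tilde\tau_z(\tilde a)=k\le\tau_z(a)$, so
$$\tilde a-a\le\tau_z(a)-\tilde\tau_z(a)\le L(\tilde\beta-\beta).$$
The maps $g_z$ are uniform contractions, so these errors sum to a geometric series along the composition.

Now let the word be admissible at $\beta^*$, with endpoint $e<p$. Then $h(e,\beta^*)=0$. Each $g_z$ is strictly increasing where it is positive, so $0<h(p,\beta^*)\le\lambda^{n-1}p$. For large $n$, (5) provides $t\in(0,\lambda^{n-1}p/l]$ with $h(p,\beta^*-t)=0$. Since $h(e,\beta^*-t)\le-lt$, convexity gives
$$h(p',\beta^*-t)\ge lt\,(p'-p)/p .$$
Put $\theta=l(p'-p)/(l'p)$. For every $\beta\in(\beta^*-t-\theta t,\ \beta^*-t)$, (5) now implies $h(p,\beta)<0<h(p',\beta)$. So $h(k,\beta)=0$ for some $k\in(p,p')$.

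All successive values of the composition at $k$ exceed those at $p$, and are therefore positive. Thus the word is admissible at $\beta$ with endpoint $k$, and $\beta\notin\mathcal N$. As $n\to\infty$, $t$ tends to zero while $\theta$ is fixed. Hence $\beta^*$ is not a point of density.

*Step 2: the dichotomy.* Let $k^*$ be the largest of the fixed points of the contractions $g_z$. Then $g_z(k^*)\le k^*$ for all $z$, with equality for some $z^*$. By Lemma 1(iii), $k^*$ is nondecreasing in $\beta$, while $a_w$ is strictly decreasing on the set where $w$ is admissible. So $a_w=k^*$ for at most one $\beta$ per word. Discard these values of $\beta$ and the countably many sets of Step 1.

Suppose that an infinite word has positive and bounded $a_i$. Since
$$a_{i-1}=g_{w_i}(a_i)\le k^*+\lambda\max\{a_i-k^*,0\},$$
boundedness forces $a_i\le k^*$, and hence $a_i<k^*$. If $a_i\to k^*$, then $g_{w_i}(k^*)=k^*$ for all large $i$, because $Z$ is finite. This gives $k^*-a_{i-1}\le\lambda(k^*-a_i)$, a contradiction. So $\underline a=\liminf a_i<k^*$. By Step 1, endpoints of admissible words are dense in $(\underline a,\infty)$.

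The map $g_{z^*}$ is at least $(1-\lambda)k^*>0$, hence strictly increasing, and its iterates converge to $k^*$. Any bounded open interval $I\subset(0,\infty)$ is therefore carried by some iterate onto an open subinterval of $(\underline a,\infty)$. That subinterval contains an endpoint, and appending copies of $z^*$ to its word gives an endpoint in $I$. So endpoints are dense in $(0,\infty)$. Appending the letter $z$ gives (b).

If (a) fails, there are arbitrarily long admissible words with endpoints in one invariant interval $[0,B]$. All their $a_i$ lie in $(0,B]$, and König's lemma yields an infinite word of the kind just considered.

*Step 3: patient households.* Suppose $d=y_{\max}-y_{\min}>0$, and let $z_0$ be a state with the lowest income. Then
$$\tau_{z_0}(0)\ge(1/\lambda-1)\underline y/R>0.\tag{6}$$
Assume for the moment that $g_{z_0}(k^*)>\bar y$. Then $\tau_{z_0}$ maps $[0,\bar y]$ into $(0,k^*]$. Since $g_{z^*}(0)\le\bar y$, the map $\tau_{z^*}$ sends $(\bar y,k^*]$ into $(0,k^*]$. The required infinite word can thus be built one letter at a time.

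By (1), $Rk\le g_z(k)+(Rg_z(k)+\bar y)/\lambda$. It therefore suffices to show that $k^*\to\infty$ as $\beta\uparrow1/R$, a familiar effect (compare Chamberlain and Wilson 2000). Otherwise $k^*\le B$ for all $\beta$. Fix an integer $n>2B/d$ and put $c^*=\max_zc_z(k^*)$. This is the largest consumption on $[0,k^*]$, and
$$(R-1)k^*+y_{\max}\le c^*\le RB+\bar y .$$
Start at $k^*$ in a maximizing state, and let $z_0$ occur in the next $n$ periods, with assets $k_i\le k^*$ and consumption $x_i$. The numbers $e_i=u'(x_i)/u'(c^*)-1\ge0$ satisfy $e_0=0$ and, by (1),
$$1+e_i\ge\beta R\,(1+e_{i+1}\min Q).$$
Hence $e_1,\dots,e_n\to0$ as $\beta R\to1$, and eventually $x_i\ge c^*-d/2$ for $i\le n$. The budget constraint gives $k_{i+1}\le k_i-d/2$ for $1\le i\le n$. Thus $k_{n+1}<0$, which is impossible. □

Density alone says little about accuracy, since the kinks could be very small or tightly clustered. The next assumptions allow both possibilities to be controlled. Fix $\sigma,\beta,R,\underline y,\bar y$, a number $\kappa\ge1$, and a state space $K=[0,\bar k]$ with $\bar k\ge\bar y/(1-\lambda)$. From here on, constants depend on these quantities only. The letter $L$ denotes such a constant and may change from line to line, while $L_S$ may also depend on $S$.

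**Assumption 1.** *All entries of $Q$ lie in $[1/(\kappa S),\kappa/S]$, and $\sum_{z'}|Q(z+1,z')-Q(z,z')|\le\kappa/S$ for $z<S$.*

**Assumption 2.** *$|y_{z+1}-y_z|\le\kappa/S$ for $z<S$.*

**Assumption 3.** *There is a state $z_1$ with $M_{z_1}(y)/\lambda\le y_{z_1}-1/\kappa$.*

Assumption 3 says, with a margin, that a household without assets in state $z_1$ would save even if the next period were its last.

**Definition 2.** *A function $\varphi$ on $K$ belongs to $\mathcal A_N$ if $K$ can be cut into at most $N$ intervals, in the interior of each of which $\varphi$ is twice continuously differentiable and $\varphi''$ is monotone.*

The breakpoints are free, and no continuity is required across them. Section 2.1 shows that the usual approximations with $N$ coefficients belong to $\mathcal A_{O(N)}$. The lower bound rests on the following two lemmas.

**Lemma 4.** *There are constants $\alpha,b\in(0,1)$ and $S_0$ with the following property. Let $S\ge S_0$ and let $Q$ satisfy Assumption 1. For almost every $y$ satisfying Assumptions 2 and 3, and all sufficiently large $n$, some $g_z$ has at least $(\alpha S)^{n-1}/(2S)$ kinks in the interior of $K$ that have size at least $(b/S)^n$ and are pairwise more than $\delta_n=(\alpha/(2S))^n$ apart.*

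*Proof. Step 1: many words.* By (4), the slopes of $\tau_z$ on $K$ are bounded by a constant $\Lambda$, for all $S$, $Q$ and $y$. Choose $\eta\in(0,\bar k)$ with
$$\Lambda\eta<1/(\kappa R),\qquad \eta<(1/\lambda-1)\underline y/R .$$
Since $c_z(0)\le y_z$, Assumption 3 gives $\tau_{z_1}(0)\le-1/(\kappa R)$. Together with (6), this shows that $\tau_{z_1}(a)<0$ and $\tau_{z_0}(a)>\eta$ for every $a\in[0,\eta]$.

Assumption 1 gives $|u'(C_{z+1})-u'(C_z)|\le\kappa u'(\underline y)/S$. With Assumption 2, this implies $|\tau_{z+1}(a)-\tau_z(a)|\le L_1/S$ for a constant $L_1$. Consequently, for each $a\in[0,\eta]$, at least $\eta S/L_1-1$ consecutive states have $\tau_z(a)\in(0,\eta]$.

Fix an integer $q\ge1$ with $R\lambda^q/(1-\lambda)\le1/4$. Let $r(1),r(2),\dots$ be the sequence that starts with $1,\dots,q$ and then repeats the block $q+1,\dots,2q$ forever. It has the property
$$r(i)=r(j),\ i\ne j\quad\Longrightarrow\quad i,j>q\ \text{ and }\ |i-j|\ge q.\tag{7}$$
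Call a word *good* at $y$ if $w_i\equiv r(i)\pmod{2q}$ and $a_i\in(0,\eta]$ for all $i\ge1$.

Put $\alpha=\min\{1/2,\eta/(4qL_1)\}$. For large $S$, each residue class contains at least $\alpha S$ of the consecutive states just found. So there are at least $(\alpha S)^{n-1}$ good words of length $n$ with a common first letter. The first letter produces a kink of size at least $1/\Lambda$. By (3), each further letter multiplies $D$ by at least $\beta/(\Lambda^2\kappa S)$. Consumption on $K$ is bounded above and away from zero, so the endpoints are kinks of size at least $(b/S)^n$ for a suitable constant $b$.

*Step 2: two endpoints are rarely close.* Let $w\ne w'$ have length $n$ and the same first letter. The claim is that
$$\operatorname{Leb}\{y\in[\underline y,\bar y]^S:\ w,w'\text{ are good and }|a_w-a_{w'}|\le\delta\}\le L_S\,\delta.\tag{8}$$
It may be assumed that both words obey the congruences. Let them first differ at position $i+1$, where $i\ge1$. The three letters $w_1,w_{i+1},w'_{i+1}$ are distinct. Hold all other incomes fixed. It will be shown that the three remaining incomes are a Lipschitz function of $(a_i,a_n,a_n')$, with a constant independent of $n$.

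Take two income vectors $y,\tilde y$ that differ only in these coordinates and at which both words are good. Put
$$d=\max_z|y_z-\tilde y_z|,\qquad d_j=|y_{w_j}-\tilde y_{w_j}|,\qquad e_j=|a_j-\tilde a_j|,$$
and define $d_j',e_j'$ in the same way from $w'$. By Lemma 2 and Assumption 1, $|C_z-\tilde C_z|\le\varepsilon d$ on $K$, where $\varepsilon=L/S$. Now
$$y_{w_j}+Ra_j=a_{j-1}+C_{w_j}(a_{j-1}),$$
and $a+C_z(a)$ has slopes in $[R/\lambda,R\Lambda]$ on $K$. Subtracting the same identity at $\tilde y$ gives
$$e_{j-1}\le\lambda(e_j+d_j+\varepsilon d),\tag{9}$$
$$d_j\le Re_j+R\Lambda e_{j-1}+\varepsilon d.\tag{10}$$
Iteration of (9) yields
$$e_1\le e_i+\sum_{j=2}^{i}\lambda^{j-1}(d_j+\varepsilon d),\qquad e_{i+1}\le e_n+\sum_{j=i+2}^{n}\lambda^{j-i-1}(d_j+\varepsilon d).$$
In either sum, $d_j$ vanishes unless $r(j)=r(i+1)$. By (7), the exponent of $\lambda$ is then at least $q$. The same holds for $w'$. With $e=\max\{e_i,e_n,e_n'\}$, therefore,
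$$\max\{e_1,e_{i+1},e'_{i+1}\}\le e+\frac{\lambda^q+\varepsilon}{1-\lambda}\,d .$$
Apply (10) at $j=1$, where $e_0=0$, and at $j=i+1$ for both words, where $e_i'=e_i$. As $d=\max\{d_1,d_{i+1},d'_{i+1}\}$,
$$d\le R(1+\Lambda)e+\Big(\frac{R(\lambda^q+\varepsilon)}{1-\lambda}+\varepsilon\Big)d .$$
For large $S$ the last coefficient is at most $1/2$, and so $d\le2R(1+\Lambda)e$.

Each three-dimensional section of the set in (8) is thus a Lipschitz image of a subset of
$$\{(s,t,t'):s,t\in[0,\eta],\ |t-t'|\le\delta\},$$
which has volume $2\eta^2\delta$. Fubini's theorem gives (8).

*Step 3: counting.* Let $Y_n(y)$ be the number of ordered pairs of distinct good words of length $n$ that share their first letter and have endpoints within $\delta_n$. By (8),
$$\int\sum_n\frac{Y_n(y)}{(\alpha S)^n}\,dy\le L_S\sum_n\frac{S^{2n}\delta_n}{(\alpha S)^n}=L_S\sum_n2^{-n}<\infty .$$
Hence $Y_n(y)/(\alpha S)^n\to0$ for almost every $y$. Delete from the words of Step 1 all those that occur in such a pair. For large $n$, at least $(\alpha S)^{n-1}/2$ remain, and at least a fraction $1/S$ of these share their last letter. □

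The second lemma must allow for infinitely many other kinks near each selected one.

**Lemma 5.** *Let $f$ be convex on $K$ with slopes in $[0,1]$. Suppose that it has $m$ interior kinks of size at least $J$, pairwise more than $\delta$ apart. If $m\ge2N+2$, then every $\varphi\in\mathcal A_N$ satisfies*
$$\int_K|f-\varphi|\ge2^{-22}J^3\delta^2m^3 .$$

*Proof.* The open intervals of length $\delta$ centered at the kinks are disjoint. Remove the two outermost and those containing a breakpoint of $\varphi$. At least $m/2$ remain, all inside $K$. On at least $m/4$ of them, the slope of $f$ rises by at most $\theta=4/m$. In particular $J\le\theta$.

Translate one of these intervals to $(-4\ell,4\ell)$, where $\ell=\delta/8$, and let $E$ be the integral of $|f-\varphi|$ over it. After a reflection if necessary, $\varphi''$ is nondecreasing there. Write $\Delta_hf(x)=f(x+h)-2f(x)+f(x-h)$.

For $2\ell<x<3\ell$, one has $\Delta_\ell\varphi(x)\ge\ell^2\varphi''(\ell)$ and $\Delta_\ell f(x)\le\theta\ell$. Integration over these $x$ gives
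$$\ell^3\varphi''(\ell)\le\theta\ell^2+4E .$$
Next put $h=J\ell/(8\theta)\le\ell/8$. For $|x|<h/2$, convexity gives $\Delta_hf(x)\ge Jh/2$, while $\Delta_h\varphi(x)\le h^2\varphi''(\ell)$. Integration gives
$$Jh^2/2\le h^3\varphi''(\ell)+4E .$$
If $4E\le\theta\ell^2$, the first inequality gives $\varphi''(\ell)\le2\theta/\ell$, and the second gives $4E\ge Jh^2/4$. If $4E>\theta\ell^2$, the same bound is immediate. So $E\ge Jh^2/16=2^{-20}J^3\delta^2m^2$. Summing over at least $m/4$ intervals completes the proof. □

**Proposition 2.** *There are constants $A$ and $S_0$ with the following property. Let $S\ge S_0$ and let $Q$ satisfy Assumption 1. For almost every $y$ satisfying Assumptions 2 and 3, there is $N_0$, depending on the economy, such that*
$$\max_z\ \inf_{\varphi\in\mathcal A_N}\int_K|g_z-\varphi|\ \ge\ N^{-2-A/\log S}\qquad\text{for all }N\ge N_0 .$$

*Proof.* Increase $S_0$ so that $S_0\ge\alpha^{-2}$. Let $n$ be the smallest integer with $(\alpha S)^{n-1}/(2S)\ge2N+2$. Then $(\alpha S)^n\le L_SN$. For large $N$, Lemmas 4 and 5 bound the left side from below by
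$$L_S^{-1}\Big(\frac bS\Big)^{3n}\Big(\frac{\alpha}{2S}\Big)^{2n}(\alpha S)^{3n}=L_S^{-1}\Big(\frac{\gamma}{S^2}\Big)^n,\qquad\gamma=\frac{b^3\alpha^5}{4}.$$
This is at least $L_S^{-1}N^{-s}$, where
$$s=\frac{\log(S^2/\gamma)}{\log(\alpha S)}=2+\frac{\log(1/(\gamma\alpha^2))}{\log(\alpha S)}\le2+\frac{2\log(1/(\gamma\alpha^2))}{\log S}.$$
The choice $A=1+2\log(1/(\gamma\alpha^2))$ absorbs the factor $L_S^{-1}$ for large $N$. □

The term $A/\log S$ cannot be replaced by one of smaller order. The reason is that the kinks inherited from more than $n$ periods ahead have exponentially small total size.

**Proposition 3.** *There is a constant $S_1\ge2$ such that, for $S\ge S_1$, all $Q$ and $y$, and all $N\ge5$, each $g_z$ has a piecewise quadratic approximation $\varphi_z$ with at most $N$ pieces and*
$$\sup_K|g_z-\varphi_z|\le L_S\,(\log N)\,N^{-2-\log(1/\rho)/\log S}.$$

*Proof.* Primes denote right derivatives. For a family $f=(f_z)$, let $\|f\|$ and $\operatorname{Var}f$ be the largest supremum norm and the largest total variation on $K$. Put
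$$U_z=c_z^{-\sigma-1},\quad P_z=U_z(R-g_z'),\quad V_z=\beta R\sum_{z'}Q(z,z')P_{z'}\circ g_z,\quad H(U,V)=\frac{RUV}{U+V}.$$
On $K$, the function $U_z$ is monotone and lies between two positive constants. Since $g_z'$ is monotone, $\operatorname{Var}P\le L$. For $k\ge\tau_z(0)$, (4) gives $g_z'=RU_z/(U_z+V_z)$. Hence
$$P_z=\begin{cases}RU_z,&k<\tau_z(0),\\ H(U_z,V_z),&k\ge\tau_z(0).\end{cases}\tag{11}$$
Keep the true $g$ and $U$ fixed, and iterate (11) from $P^0=RU$. That is, form $V^n$ from $P^n$ as above, and let $P^{n+1}$ be the right side of (11) with $V^n$ in place of $V$.

*Step 1: contraction in variation.* For $k\ge\tau_z(0)$, (1) holds with equality, and Jensen's inequality gives
$$\beta R\sum_{z'}Q(z,z')U_{z'}(g_z(k))\ge U_z(k)/\lambda .$$
So $(R-\lambda)U\le P^n\le RU$ implies $V^n\ge(R/\lambda-1)U$ at those points, which implies the same bounds for $P^{n+1}$. These bounds therefore hold for all $n$, and they also hold for $P$ and $V$.

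On the convex region $U>0$, $V\ge(R/\lambda-1)U$, one has $0\le H_U\le R$ and $0\le H_V\le\lambda^2/R$. Composition with the monotone map $g_z:K\to K$ does not increase variation. Allowing for a bounded jump at $\tau_z(0)$, it follows that
$$\operatorname{Var}P^{n+1}\le\rho\operatorname{Var}P^n+L .$$
Thus $\operatorname{Var}P^n\le L$ for all $n$.

Furthermore, $P^{n+1}-P=\omega^n(V^n-V)$, where $\omega^n_z=0$ for $k<\tau_z(0)$ and otherwise
$$\omega^n=\frac{RU^2}{(U+V^n)(U+V)} .$$
Here $\|\omega^n\|\le\lambda^2/R$ and $\operatorname{Var}\omega^n\le L$. Consequently $\|P^n-P\|\le L\rho^n$, and $\operatorname{Var}(P^{n+1}-P)\le\rho\operatorname{Var}(P^n-P)+L\rho^n$. Hence
$$\|P^n-P\|+\operatorname{Var}(P^n-P)\le L(n+1)\rho^n.\tag{12}$$

*Step 2: regularity of the iterates.* Each $g_z$ is injective on $k\ge\tau_z(0)$. By induction, $P_z^n$ is right differentiable, and is Lipschitz between at most $1+S+\dots+S^{n-1}<S^n$ breakpoints. The derivative of $P_z^{n+1}$ is $RU_z'$ for $k<\tau_z(0)$, and otherwise it is
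$$H_U\,U_z'+H_V\,\beta R\,g_z'\sum_{z'}Q(z,z')\,(P_{z'}^n)'\circ g_z ,$$
with $H_U,H_V$ evaluated at $(U_z,V_z^n)$. The functions $H_U$, $H_V$, $g_z'$ and $U_z'=-(\sigma+1)c_z^{-\sigma-2}(R-g_z')$ have norm and variation at most $L$. So there is a constant $L_2\ge1$ with
$$\|(P^n)'\|+\operatorname{Var}(P^n)'\le L_2^{\,n+1}.\tag{13}$$

*Step 3: the approximation.* Write $g_z'=G+F$, where $G=R-P_z^n/U_z$ and $F=(P_z^n-P_z)/U_z$. By (12) and (13),
$$\operatorname{Var}F\le L(n+1)\rho^n,\qquad \operatorname{Var}G'\le L\,L_2^{\,n}.$$
Put $\nu=S^n$. Cut $K$ into at most $5\nu$ intervals of length at most $\bar k/\nu$, so that the interior of each contains no breakpoint of $G$ and carries at most a fraction $1/\nu$ of the variations of $F$ and of $G'$. Each of these four requirements takes at most $\nu$ cuts.

In the interior of each interval, $g_z'$ is within $\operatorname{Var}F/\nu+\bar k\operatorname{Var}G'/\nu^2$ of an affine function. After integration, $g_z$ is within
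$$L\big((n+1)\rho^n\nu^{-2}+L_2^{\,n}\nu^{-3}\big)$$
of a quadratic. If $S\ge L_2/\rho$, this is at most $L(n+1)\rho^nS^{-2n}$. Take $n=\lfloor\log(N/5)/\log S\rfloor$. □

### 2.1. Discussion

The class $\mathcal A_N$ contains the representations commonly used with time iteration. The third derivative of a polynomial or rational function of degree $d$ either vanishes identically or has $O(d)$ zeros. A piecewise polynomial or piecewise rational function with $N$ coefficients in total therefore belongs to $\mathcal A_{O(N)}$. This includes splines, Chebyshev expansions and methods that adapt both knots and degrees.

The same count applies when marginal utility is interpolated by a positive piecewise polynomial $p$, since $(p^{-1/\sigma})'''$ is a positive multiple of a polynomial of degree $O(d)$. It applies when the endogenous gridpoints are interpolated by an increasing piecewise polynomial $T$, since the third derivative of the inverse is $(3T''^2-T'T''')/T'^5$. Finally, imposing the constraint by taking a maximum with zero multiplies the number of pieces by at most six.

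Proposition 2 thus applies to the output of any of these methods, however many iterations are run and however the coefficients are found. Under its hypotheses, and for large $S$, the best order lies between
$$2+\frac{\log(1/\rho)}{\log S}\qquad\text{and}\qquad2+\frac{A}{\log S},$$
in both mean and maximum error. For comparison, cut $K$ into at most $2N$ intervals of length at most $\bar k/N$, in each of which the slope of $g_z$ rises by at most $1/N$. Linear interpolation of $g_z$ at these nodes has error at most $\bar k/N^2$.

Proposition 1 concerns the envelope theorem. Since $v_k(k,z)=Ru'(c_z(k))$, the value function has a Lipschitz first derivative, but no second derivative at a kink of $g_z$. In case (b), its differentiability cannot be raised to second order even piecewise.

## 3. Examples

The first two examples exhibit the two cases of Proposition 1. The third verifies the assumptions of Proposition 2.

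### 3.1. Little risk or strong impatience

Suppose $\lambda y_{\max}<y_{\min}$, as is always the case when income is certain. Then
$$\tau_z(0)\ge t:=(y_{\min}/\lambda-y_{\max})/R>0$$
for every $z$, and Lemma 1 gives $a_n\ge nt$. Only finitely many words have endpoints in a given bounded interval. Case (a) holds for every such $\beta$.

### 3.2. Two income states

As in Section 3.3 of Rendahl (2006), let utility be logarithmic and let two incomes be drawn independently with equal probabilities. Normalize them to $y_H=1$ and $y_L\le0.6$. This includes the ratio $1/2$ used there. Permitting some borrowing does not raise the ratio. Suppose $1\le R\le1.5$ and $0.95\le\lambda=\beta R<1$.

Follow the path in Step 3 of Proposition 1 for two periods. It starts with $x_0=c^*\ge1$, and (1) gives
$$\frac{c^*}{x_{i+1}}\le\frac2\lambda\,\frac{c^*}{x_i}-1 .$$
Hence $x_1>0.9$ and $x_2>0.75$. Financing this consumption without violating the constraint requires
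$$Rk^*+y_L\ge x_1+(x_2-y_L)/R>1=y_H .$$
With independent draws, $X(a)=a+C_z(a)$ does not depend on $z$, and it maps $[0,k^*]$ into $(y_L,Rk^*+y_H]$. If $X(a)\le y_H$, then $\tau_L(a)\in(0,k^*]$. Otherwise $\tau_H(a)\in(0,k^*]$. An infinite word with positive and bounded $a_i$ therefore exists.

By Proposition 1, the kinks are dense wherever the constraint is slack, for almost every $\beta\in[0.95/R,\,1/R)$.

### 3.3. A discretized income process

Let $\pi(y,y')$ be a positive Lipschitz transition density on $[\underline y,\bar y]^2$. Suppose that some income $y^\circ$ satisfies
$$\beta R\int\pi(y^\circ,y')u'(y')\,dy'>u'(y^\circ).\tag{14}$$
Divide $[\underline y,\bar y]$ into $S$ equal cells. Let $Q(z,z')$ be the probability of moving from the midpoint of cell $z$ into cell $z'$, and let $y_z$ be any point of cell $z$.

For a suitable $\kappa$, Assumption 1 follows from the bounds and Lipschitz continuity of $\pi$, and Assumption 2 from the width of the cells. For large $S$, Assumption 3 holds at the cell containing $y^\circ$, because the Riemann sums in $M_z(y)$ converge uniformly over the choice of points. Propositions 2 and 3 thus apply for all large $S$ and almost every choice of one point per cell.

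For instance, with logarithmic utility and independent incomes uniform on $[1/2,1]$, condition (14) holds as soon as $\beta R>1/(2\log2)\approx0.72$.

## 4. Conclusion

With discrete income risk, a single borrowing constraint can generate a dense set of kinks in the saving policy. Under Assumptions 1–3, with many states and for almost every vector of incomes, these kinks hold the best order of approximation to $2+\Theta(1/\log S)$. Neither higher degrees nor better knots remove this barrier.

The results have limits. The lower bound is asymptotic in $N$ for fixed $S$, so splines may still be useful at moderate accuracy. It requires large $S$, and the order for a two-state chain remains unknown. The exceptional null sets are not identified, so no single calibration is certified to lie outside them. Prices are held fixed throughout. Removing these restrictions, and finding the exact coefficient of $1/\log S$, are left open.
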